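# Simplex-based $L_p$ location estimators in the proportional regime: oracle equivalence under normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The location estimators of Dürre and Paindaveine minimize a sum of $p$th powers of volumes of $\ell$-dimensional simplices in $\mathbb R^d$. They are affine-equivariant for $\ell=d$ and include the Oja median. In fixed dimension and under sphericity, their limiting law does not involve $\ell$. We study the case where $\ell\to\infty$ and $\ell\le\gamma n$ for an arbitrary $\gamma<1$, so that a single simplex may use most of the $n$ observations. The data follow a normal scale mixture whose mixing variable satisfies moment conditions. For every $p\ge1$, we prove that the affine-equivariant estimator is asymptotically equivalent to a weighted mean whose weights use the unobserved scales. Its normalized loss therefore has a limit that does not depend on $d/n$. For bounded scales, the Mahalanobis distance between the two estimators is $O_{\rm P}(n^{-1/2})$, whereas each is at distance of order $(d/n)^{1/2}$ from the true location. The equivalence extends to $\ell<d$, with no upper bound on $d$, if the scatter matrix is well conditioned once its $\ell/2$ largest eigenvalues are removed. For bounded scales and $\ell$ proportional to $n$, it holds for every scatter matrix in a ridge-regularized norm. It fails for the Oja median when $d=n-2$.

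*MSC2020 subject classifications.* Primary 62H12, 62G20; secondary 60D05, 60B20.

*Key words and phrases.* Affine equivariance, high-dimensional asymptotics, Oja median, random determinants, U-processes of growing order.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^d$. For $p\ge1$ and $\ell\in\{1,\dots,d\}$, Dürre and Paindaveine (2022) estimate location by

$$
\hat\mu_n^{p,\ell}:=\operatorname*{arg\,min}_{x\in\mathbb R^d}\sum_{i_1<\dots<i_\ell}\operatorname{vol}^p(X_{i_1}-x,\dots,X_{i_\ell}-x),\tag{1.1}
$$

where $\operatorname{vol}(Y):=\sqrt{\det(Y'Y)}$. Up to a constant, each term is the $p$th power of the volume of the simplex with vertices $X_{i_1},\dots,X_{i_\ell},x$. The choice $p=2$ gives the sample mean. For $p=1$, one obtains the spatial median when $\ell=1$ and the median of Oja (1983) when $\ell=d$.

Their main finding is that, under sphericity, the limiting distribution of $\hat\mu_n^{p,\ell}$ is the same for all $\ell$. Since $\hat\mu_n^{p,d}$ is affine-equivariant, it performs at any elliptical distribution as well as the spatial estimator would if the scatter matrix were known.

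When $d$ is fixed, the scatter matrix can be estimated consistently, which makes this conclusion plausible. When $d$ is comparable to $n$, there are reasons to doubt it. The sample covariance matrix is no longer consistent, and the affine-invariant Hotelling test loses power as $d/n$ increases (Bai and Saranadasa (1996)). For $d\ge n-1$ and data in general position, affine-equivariant location statistics collapse to the sample mean (Tyler (2010)). Affine equivariance also has a cost in worst-case robust mean estimation (Chen and Cherapanamjeri (2023)). One might thus expect the Oja median to lose its advantage over the mean gradually as $d/n$ goes from $0$ to $1$.

We show that this does not happen for normal scale mixtures satisfying moment conditions. If $d\to\infty$ and $d/n$ stays bounded away from one, then $\hat\mu_n^{p,d}$ is equivalent to an oracle that observes the scale of each data point. For instance, at the $t_3$ distribution the efficiency of the Oja median relative to the mean tends to $8/\pi\approx2.55$, whether $d=\log n$ or $d=0.99n$. Lower-dimensional simplices give the same efficiency even for $d>n$, provided that the scatter matrix is well conditioned apart from at most $\ell/2$ eigenvalues, which may be arbitrarily large.

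To our knowledge, the existing theory for (1.1) keeps $\ell$ fixed. This covers Arcones, Chen and Giné (1994), Bose (1998), Paindaveine (2022), Dürre and Paindaveine (2022) and Godichon-Baggioni and Sallé (2026). High-dimensional expansions are available for the spatial median (Li and Xu (2022), Cheng, Peng and Zou (2023)), and for a modified Hettmansperger–Randles estimator when the precision matrix is sparse (Yan, Feng and Zhang (2025)). In stochastic geometry, limit theorems are known for a single high-dimensional simplex (Gusakova, Heiny and Thäle (2023)) and for sums of minors of fixed order (Paouris, Pivovarov and Zinn (2014)).

The difficulty here is that (1.1) minimizes a U-process whose order may be proportional to $n$. Two typical simplices then share a positive fraction of their vertices, and the usual projection argument does not apply. We instead expand the objective function around the oracle estimator. There, an exact symmetry makes the gradient small, and a multiscale argument bounds the curvature from below.

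Section 2 states the results. Section 3 presents the two estimates on which they rest, and Section 4 discusses what remains open. All proofs are in the Appendix.

We use the following notation. We write $\|x\|_\Sigma:=\sqrt{x'\Sigma^{-1}x}$. For a matrix $Y$, $\|Y\|$ is the operator norm, $\|Y\|_F$ the Frobenius norm, $\sigma_{\min}(Y)$ the smallest singular value and $Y^+$ the pseudo-inverse. The projection onto the orthogonal complement of the column space of $Y$ is $\Gamma_Y$. A subscript $S$ selects the columns of a matrix, or the entries of a vector, with indices in $S$. Subvectors are padded with zeros when needed.

## 2. Oracle equivalence

**2.1. The model.** Throughout, $p\ge1$ is fixed and

$$
X_i=\mu+r_i\Sigma^{1/2}g_i,\qquad i=1,\dots,n,
$$

where the $g_i$ are independent $\mathcal N_d(0,I_d)$ vectors and the $r_i$ are i.i.d. positive variables independent of the $g_i$. The quantities $d,\ell,\mu$ and the positive definite matrix $\Sigma$ may depend on $n$. The law of $r_1$ does not. If (1.1) has several minimizers, we take their barycentre. We make two assumptions.

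**(M)** ${\rm E}[r_1^{-4}]<\infty$, and ${\rm E}[r_1^{q_0}]<\infty$ for some $q_0>2p$ with $q_0\ge4p-4$.

**(R)** $\ell\to\infty$, $\ell\le d$, and $\ell\le\gamma n$ for a fixed $\gamma<1$.

For $p\le2$, Assumption (M) covers all $t$ distributions with more than $2p$ degrees of freedom. For comparison, Dürre and Paindaveine (2022) require moments of order $2p$ in fixed dimension.

The oracle estimator is

$$
\tilde\mu_n^p:=\frac{\sum_i r_i^{p-2}X_i}{\sum_i r_i^{p-2}}.
$$

It is normal conditionally on the scales, and the law of large numbers gives

$$
\frac nd\|\tilde\mu_n^p-\mu\|_\Sigma^2\to_{\rm P}\sigma_p^2:=\frac{{\rm E}[r_1^{2p-2}]}{({\rm E}[r_1^{p-2}])^2}.\tag{2.1}
$$

Our bounds involve

$$
L:=1+\frac\ell n\max_{i\le n}r_i^p .
$$

This quantity is bounded if $r_1$ is. Under (M), $L=O_{\rm P}(1+\ell n^{p/q_0-1})=O_{\rm P}(\ell^{p/q_0})$, so that

$$
L^{1+\eta}=o_{\rm P}(\sqrt\ell\,)\quad\text{for all sufficiently small }\eta>0.\tag{2.2}
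$$

**2.2. Full-dimensional simplices.** Our main result concerns the affine-equivariant estimators, including the Oja median.

**Theorem 2.1.** *Assume* (M) *and* (R), *with $\ell=d$. Then, for arbitrary $\Sigma$ and every $\eta>0$,*

$$
\sqrt n\,\|\hat\mu_n^{p,d}-\tilde\mu_n^p\|_\Sigma=O_{\rm P}(L^{1+\eta}).
$$

By (2.1)–(2.2), this difference is negligible compared with the estimation error. For bounded scales, the difference over all $d$ coordinates together is of the order of the estimation error in a single coordinate.

That order cannot be improved in general. Take normal data, $p>1$ and $p\neq2$. For fixed $d$, Corollary 2.1 of Dürre and Paindaveine (2022) shows that $n\|\hat\mu_n^{p,d}-\tilde\mu_n^p\|_\Sigma^2$ converges in law to $v_d\chi_d^2/d$, where $v_d=d^2{\rm E}[\chi_d^{2p-2}]/({\rm E}[\chi_d^p])^2-d$. Since $v_d\to(p-2)^2/2$, the left-hand side in Theorem 2.1 does not tend to zero if $d$ grows slowly enough.

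**2.3. Lower-dimensional simplices.** For $\ell<d$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Sigma$ play a role. Put

$$
q:=\lfloor\ell/2\rfloor,\qquad\lambda_*:=\lambda_{q+1}+\frac1\ell\sum_{j>q}\lambda_j,\qquad\Sigma_*:=\Sigma+\lambda_*I_d.
$$

The oracle satisfies $n\|\tilde\mu_n^p-\mu\|^2_{\Sigma_*}=(\sigma_p^2+o_{\rm P}(1))\operatorname{tr}(\Sigma\Sigma_*^{-1})$, and this trace is at least $\ell/6$. To see the latter, use the first $q+1$ eigenvalues if $\lambda_*\le2\lambda_{q+1}$, and those with index larger than $q$ otherwise.

**Theorem 2.2.** *Assume* (M) *and* (R). *No upper bound on $d$ is imposed.*

(i) *If $\lambda_{q+1}/\lambda_d$ is bounded, then, for every $\eta>0$,*

$$
\sqrt n\,\|\hat\mu_n^{p,\ell}-\tilde\mu_n^p\|_{\Sigma_*}=O_{\rm P}(L^{1+\eta}).
$$

(ii) *If $r_1$ is bounded and $\liminf\ell/n>0$, then, for arbitrary $\Sigma$,*

$$
\sqrt n\,\|\hat\mu_n^{p,\ell}-\tilde\mu_n^p\|_{\Sigma_*}=o_{\rm P}(\sqrt\ell\,).
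$$

In both cases the difference is negligible compared with the error of the oracle in the same norm. Part (i) places no restriction on the $q$ largest eigenvalues. This is in contrast with the spatial median, whose efficiency is known to suffer from unequal eigenvalues (Magyar and Tyler (2011)).

**2.4. Efficiency.** The next result shows that the Bahadur representation found by Dürre and Paindaveine (2022) in fixed dimension remains valid, with no correction in $\ell/n$ or $d/n$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1 or those of Theorem* 2.2(i),

$$
\frac nd\|\hat\mu_n^{p,\ell}-\mu\|_\Sigma^2\to_{\rm P}\sigma_p^2
$$

*and*

$$
\hat\mu_n^{p,\ell}-\mu=\frac{d}{(d+p-2){\rm E}[\|X_1-\mu\|_\Sigma^{p-2}]}\,\frac1n\sum_{i=1}^n\frac{X_i-\mu}{\|X_i-\mu\|_\Sigma^{2-p}}+R_n,
$$

*with $\|R_n\|_\Sigma=o_{\rm P}(\sqrt{d/n})$. If, moreover, $\ell=d$ or $\Sigma$ is proportional to $I_d$, then, for any deterministic nonzero vectors $a_n$,*

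$$
\sqrt n\,a_n'(\hat\mu_n^{p,\ell}-\mu)\big/\sqrt{a_n'\Sigma a_n}\to_{\mathcal D}\mathcal N(0,\sigma_p^2).
$$

At the normal model, $\sigma_p^2=1$, so all these estimators are as efficient as the mean. For $p=1$, the efficiency relative to the mean is ${\rm E}[r_1^2]({\rm E}[r_1^{-1}])^2\ge1$. At $t_3$, this is the value $8/\pi$ quoted above.

The condition $\ell\le\gamma n$ cannot simply be dropped.

**Proposition 2.1.** *For normal data with $r_i=1$ and $d=n-2\to\infty$,*

$$
\frac nd\|\hat\mu_n^{1,d}-\mu\|_\Sigma^2\to_{\rm P}\frac\pi2 .
$$

## 3. The objective function near the oracle

In this section, $\ell=d$, $\mu=0$ and $\Sigma=I_d$. The scales are deterministic and satisfy

$$
\frac1n\sum_{i=1}^n\big(r_i^{-4}+r_i^{\max(2p,\,4p-4)}\big)\le K,\qquad d\le\gamma n.\tag{3.1}
$$

The letters $c,C$ denote positive constants that depend only on $p,\gamma,K$ and may change from line to line. Put

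$$
\tau_i:=r_i^p,\qquad s_i:=\frac1{r_i},\qquad w_i:=\frac{\tau_is_i}{\sum_j\tau_js_j^2},\qquad g:=(g_1\ \cdots\ g_n).
$$

Then $w's=1$, and the oracle is $\tilde\mu=gw$.

Let $\nu$ be the law on $d$-subsets $S$ of $\{1,\dots,n\}$ that is proportional to $\prod_{i\in S}\tau_i$, known as conditional Poisson sampling. Averages over index sets are written $\langle\cdot\rangle$, and ${\rm E}$ refers to the Gaussian vectors. Let $\kappa_j(t):={\rm E}[\chi_j^t]$ and $Z_j:=\prod_{i\le j}\kappa_i(p)$. Up to a positive factor, the objective function in (1.1) is

$$
H(u):=\big\langle h(g_S-us_S')\big\rangle_{S\sim\nu},\qquad h(Y):=|\det Y|^p/Z_d.
$$

Almost surely, none of these determinants vanishes at $u=\tilde\mu$ (see (A.4)). Hence $H$ is differentiable there, even for $p=1$.

**Proposition 3.1.** *Under* (3.1), *${\rm E}[\|\nabla H(\tilde\mu)\|^2]\le C/n$ and ${\rm E}[H^2(\tilde\mu)]\le C$.*

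The proof explains where the oracle weights come from. The part of the gradient that is linear in $g$ is governed by a sum over exchanges of a vertex of the simplex with an observation outside it. With the weights $r_i^{p-2}$, each exchange cancels with the reverse one.

**Proposition 3.2.** *Assume* (3.1) *and fix $\eta,\delta>0$. There exist positive $c_0,C_0,d_0$, depending only on $p,\gamma,K,\eta,\delta$, such that for $d\ge d_0$, with probability at least $1-\delta$,*

$$
D(v):=H(\tilde\mu+v)-H(\tilde\mu)-v'\nabla H(\tilde\mu)\ \ge\ \frac{c_0\|v\|^2}{L^{1+\eta}}-\frac{C_0}n\qquad\text{for all }\|v\|\le1.
$$

The issue here is uniformity in $v$. A square Gaussian matrix is too ill conditioned for a direct concentration argument. We therefore insert the last vertices of each simplex in blocks, each of which halves the remaining dimension. Every block is well conditioned, and the errors made at the successive scales are summable.

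## 4. Final comments

Under (M), any value of $d/n$ below one leaves the efficiency of $\hat\mu_n^{p,d}$ unchanged. Theorem 2.2(i) also gives the order $\ell$ an interpretation: a diverging $\ell$ that is at least twice the number of dominant eigenvalues is enough to neutralize them.

Several questions are not settled here. We do not treat the window between $\ell\le\gamma n$ and $\ell=n-2$, and we conjecture that, for scales bounded away from zero and infinity, the condition $\ell\le\gamma n$ can be weakened to $n-\ell\to\infty$. The proofs use conditional normality, so they do not cover other elliptical distributions. Finally, the results concern the complete objective function in (1.1), and say nothing about incomplete versions or about the associated tests.

## Appendix: Proofs

Sections A.1, A.2 and A.4 use the setting of Section 3.

### A.1. Preliminaries

We use the following standard Gaussian facts; see Davidson and Szarek (2001) and Vershynin (2018) for (G2) and (G3). Here $Y$ is a standard Gaussian $j\times k$ matrix.

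**(G1)** For $k\le j$, $\operatorname{vol}(Y)$ is a product of independent variables $\chi_{j-k+1},\dots,\chi_j$. For fixed $t$, as $j\to\infty$, $\log\kappa_j(t)=\frac t2\log j+O(1/j)$ and ${\rm E}[\log\chi_j]=\frac12\log j+O(1/j)$.

**(G2)** A function of $Y$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(G3)** For a fixed matrix $A$, each of the bounds $\|YA\|\le\|A\|_F+\|A\|(\sqrt j+t)$ and, if $k\le j$, $\sigma_{\min}(Y)\ge\sqrt j-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$.

Let $M:=\{i:1/K_1\le r_i\le K_1\}$, with $K_1$ so large that (3.1) implies $|M|\ge(1+\gamma)n/2$. Any set $S$ with $|S|\le d$ misses at least $(1-\gamma)n/2$ indices of $M$. Hence

$$
cn\le\sum_{i\in M\setminus S}r_i^t\le\sum_{i=1}^nr_i^t\le Kn\qquad\text{for }-4\le t\le\max(2p,4p-4).\tag{A.1}
$$

This range contains $3p-2$. In particular, $w_i\asymp r_i^{p-1}/n$ and $\|w_{S^c}\|^2\asymp\|w\|^2\asymp1/n$.

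Let $e_k(J)$ be the $k$th elementary symmetric polynomial in $(\tau_j)_{j\in J}$. By expanding,

$$
\frac{k\,e_k(J)}{e_{k-1}(J)}\ \text{ is a weighted average of }\sum_{j\in J\setminus T}\tau_j\ \text{ over the }(k-1)\text{-subsets }T\subset J.\tag{A.2}
$$

The inclusion probability $\pi_i:=\nu[i\in S]$ has odds $\tau_ie_{d-1}(J)/e_d(J)$, where $J=\{1,\dots,n\}\setminus\{i\}$. Thus $\pi_i/(1-\pi_i)\asymp d\tau_i/n$. Since $\sum_i\pi_i=d$, there is $c_1>0$ such that

$$
\pi_i\le\frac{Cd\tau_i}n,\qquad\sum_{i\in M}\pi_i\ge2c_1d,\qquad\sum_i\pi_i^2\le(1-2c_1)d.\tag{A.3}
$$

Conditional Poisson sampling is negatively associated (Brändén and Jonasson (2012)), so that $\nu[J\subset S]\le\prod_{i\in J}\pi_i$ for every $J$. We use two consequences.

**(N1)** Let $S,T$ be independent with law $\nu$. The average of a polynomial with nonnegative coefficients in their inclusion indicators is at most its value under independent Bernoulli$(\pi_i)$ indicators. In particular, $\operatorname{Var}(\sum_{i\in S}a_i)\le\sum_i\pi_ia_i^2$ if all $a_i\ge0$.

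**(N2)** The indicator vector $1_S$ satisfies $\operatorname{Cov}(1_S)\preceq2\operatorname{diag}(\pi_i)$. Indeed, this covariance matrix has nonpositive off-diagonal entries and zero row sums.

### A.2. Proof of Proposition 3.1

For $0\le m\le d$, put

$$
\Pi_m:=\prod_{j=d-m+1}^d\frac{\kappa_j(2p)}{\kappa_j(p)^2},\qquad\bar\psi_m:=\frac{p^2\,\Pi_m}{d-m+1}.
$$

**Lemma A.1.** *Let $Y,\tilde Y$ be jointly Gaussian $d\times d$ matrices, each standard. Assume that the column pairs $(y_i,\tilde y_i)$ are independent, with $\operatorname{Cov}(y_i,\tilde y_i)=\sigma_iI_d$ and $\sigma_i\in[0,1]$. Assume also that $\sigma_i=1$ for $i\le m$ and $\sigma_i=0$ for $i>m+2$. Then ${\rm E}[h(Y)h(\tilde Y)]\le C\Pi_m$, and ${\rm E}[\nabla h(Y)'\nabla h(\tilde Y)]$ is diagonal, with entries $\psi_i$ satisfying*

$$
|\psi_i-\sigma_i\bar\psi_m|\le\frac{C\sigma_i\bar\psi_m}{d-m+1}.
$$

*Proof.* Write $\partial_i$ for the gradient in the $i$th column. It is odd in that column and even in the others. Changing the sign of a pair $(y_i,\tilde y_i)$ therefore proves diagonality. If $\sigma_i=0$, changing the sign of $y_i$ alone gives $\psi_i=0$.

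Fix $i\le m+2$ and let $J:=\{i,m+1,m+2\}\cap\{1,\dots,d\}$. Project all other columns orthogonally to the common columns indexed by $\{1,\dots,m\}\setminus\{i\}$. This leaves a space of dimension $N\in\{d-m,d-m+1\}$. Next, integrate out the columns with index larger than $m+2$, separately in each matrix. By (G1),

$$
\psi_i=\Pi_{d-N}\,{\rm E}[\partial_if(Y_J)'\partial_if(\tilde Y_J)],
$$

where $Y_J,\tilde Y_J$ now have $N$ rows and $f:=\operatorname{vol}^p/{\rm E}[\operatorname{vol}^p(Y_J)]$. The same reduction, with ${\rm E}[f^2]\le C$, gives the bound on ${\rm E}[h(Y)h(\tilde Y)]$.

We have $\|\partial_if\|=pf/\chi$, where $\chi$ is the distance from $y_i$ to the span of the other columns of $Y_J$. Since $2p-2\ge0$, (G1) yields ${\rm E}\|\partial_if\|^2=p^2/N+O(N^{-2})$. Write $\partial_if=(p/N)y_i+\rho$. Euler's identity $y_i'\partial_if=pf$ gives ${\rm E}[y_i'\rho(Y_J)]=0$, and hence ${\rm E}\|\rho\|^2=O(N^{-2})$.

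Because ${\rm E}[\tilde y_i\mid Y_J]=\sigma_iy_i$, we also have ${\rm E}[\tilde y_i'\rho(Y_J)]=0$, and likewise with the two matrices exchanged. Finally, $\rho$ is odd in $y_i$, so it is centred given the other columns. The maximal correlation between $y_i$ and $\tilde y_i$ is $\sigma_i$ (Gebelein (1941)), which gives $|{\rm E}[\rho(Y_J)'\rho(\tilde Y_J)]|\le\sigma_i{\rm E}\|\rho\|^2$. Thus $\psi_i=\sigma_i\Pi_{d-N}(p^2/N+O(N^{-2}))$, and the result follows from (G1). □

*Step 1: an exact cancellation.* Let $Q:=I_n-ws'$, so that $g_S-\tilde\mu s_S'=gQ_S$. For $|S|\le d$, define

$$
A_S:=\sum_{j\notin S}w_js_j,\quad B_S:=\|s_S\|^2,\quad\Delta_S:=A_S^2+B_S\|w_{S^c}\|^2,\quad t_S:=A_Ss_S-B_Sw_{S^c}\in\mathbb R^n.
$$

The column space $V_S$ of $Q_S$ consists of the vectors in $\operatorname{span}(\mathbb R^S,w)$ that are orthogonal to $s$. It contains $t_S$. Direct computation and (A.1) give

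$$
\det(Q_S'Q_S)=\Delta_S\in[c,C],\qquad Q_S't_S=\Delta_Ss_S,\qquad\|t_S\|^2=\Delta_SB_S.\tag{A.4}
$$

Moreover,

$$
\Big(\sum_j\tau_js_j^2\Big)t_S=\sum_{i\in S}\sum_{j\notin S}\tau_js_is_j\big(s_j1_{\{i\}}-s_i1_{\{j\}}\big).
$$

The involution $(S,i,j)\mapsto((S\setminus\{i\})\cup\{j\},j,i)$ preserves $\nu(S)\tau_j$ and changes the sign of the last factor. Therefore

$$
\langle t_S\rangle=0.\tag{A.5}
$$

*Step 2: two simplices.* We have $\nabla H(\tilde\mu)=-\langle G_S\rangle$, where $G_S:=\nabla h(gQ_S)s_S$. Since $\nabla h(Y)=p\,h(Y)(Y')^{-1}$, (A.4) shows that, for any orthonormal basis $O_S$ of $V_S$,

$$
G_S=f_S\,\nabla h(gO_S)\,O_S't_S,\qquad f_S:=\Delta_S^{p/2-1}.
$$

Fix $d$-subsets $S,T$, and put $I:=S\cap T$ and $m:=|I|$. The Gram matrix of $Q_{S\cup T}$ differs from the identity by a matrix of rank at most two and of norm at most

$$
\epsilon_{S,T}:=\frac Cn\sum_{i\in S\cup T}(r_i^{-2}+r_i^{2p-2}).
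$$

Its Schur complement with respect to $I$ also differs from the identity by a matrix of rank at most two. If $\epsilon_{S,T}\le1/2$, its eigenvalues lie in $[1-\epsilon_{S,T},1+\epsilon_{S,T}]$. Hence, apart from the common subspace $V_I$, at most two principal angles between $V_S$ and $V_T$ have a nonzero cosine. These cosines are at most $2\epsilon_{S,T}$, a bound that is trivial if $\epsilon_{S,T}>1/2$.

Take principal vectors for $O_S$ and $O_T$, the first $m$ of which span $V_I$. Then $O_S'O_T=\operatorname{diag}(\sigma_i)$, and Lemma A.1 applies to $gO_S$ and $gO_T$. By (A.4), the projection of $t_S$ onto $V_I$ is $\Delta_St_I/\Delta_I$, whose squared norm is at most $CB_I$. It follows that

$$
\big|{\rm E}[G_S'G_T]-\bar\psi_mf_Sf_T\,t_S't_T\big|\le\frac{C\bar\psi_m}{d-m+1}\big(B_I+\epsilon_{S,T}B_{S\cup T}\big).\tag{A.6}
$$

We also have the crude bound $|{\rm E}[G_S'G_T]|\le Cd^C(B_S+B_T)$.

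*Step 3: averaging.* Let $S,T$ be independent with law $\nu$. By (A.1), (A.3) and (N1),

$$
\bar m:=\langle m\rangle\le\frac{Cd^2}n,\qquad\langle(m-\lfloor\bar m\rfloor)^2\rangle\le2\bar m,\qquad\langle B_I+\epsilon_{S,T}B_{S\cup T}\rangle\le\frac{Cd^2}n,
$$

and both $\langle B_S\rangle$ and $\operatorname{Var}(B_S)$ are at most $Cd$.

Let $\mathcal B:=\{m>(1-c_1)d\}$, and choose $x>1$ with $(x-1)(1-2c_1)<(1-c_1)\log x$. By (N1) and (A.3), $\langle1_{\mathcal B}\rangle\le x^{-(1-c_1)d}e^{(x-1)\bar m}\le e^{-cd}$. Similarly,

$$
\langle1_{\mathcal B}B_S\rangle\le x^{-(1-c_1)d}\langle mB_Sx^m\rangle\le\frac{Cd^3}ne^{-cd}.
$$

We always have $\Pi_m\le Cd^C$, and $\Pi_m\le C$ outside $\mathcal B$. This proves ${\rm E}[H^2(\tilde\mu)]\le C$.

Outside $\mathcal B$, (G1) gives $\bar\psi_m\le C/d$ and $|\bar\psi_m-\bar\psi_{\lfloor\bar m\rfloor}|\le C|m-\lfloor\bar m\rfloor|/d^2$. Use (A.6) outside $\mathcal B$ and the crude bound on $\mathcal B$. With the Cauchy–Schwarz inequality, this yields

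$$
{\rm E}\|\nabla H(\tilde\mu)\|^2\le\frac Cd\|\langle f_St_S\rangle\|^2+\frac C{d\sqrt n}\langle(t_S't_T)^2\rangle^{1/2}+\frac Cn.\tag{A.7}
$$

The variable $f_S$ is a Lipschitz function of the bounded statistics $A_S$, $B_S/n$ and $n\|w_{S^c}\|^2$. Each has variance at most $C/n$, by (N1) and (A.1). Hence (A.5) gives

$$
\|\langle f_St_S\rangle\|^2\le\operatorname{Var}(f_S)\langle\|t_S\|^2\rangle\le Cd/n.
$$

By (A.5) again, $\langle(t_S't_T)^2\rangle^{1/2}=\|\operatorname{Cov}(t_S)\|_F$. Let $\bar A,\bar B$ be the averages of $A_S,B_S$, and write

$$
t_S=\operatorname{diag}(\bar As_i+\bar Bw_i)1_S-\bar Bw+\rho_S,\qquad\rho_S:=(A_S-\bar A)s_S-(B_S-\bar B)w_{S^c}.
$$

Since $0\le A_S\le1$,

$$
\langle\|\rho_S\|^2\rangle\le\operatorname{Var}(A_S)^{1/2}\langle B_S^2\rangle^{1/2}+C\operatorname{Var}(B_S)/n\le Cd/\sqrt n.
$$

By (N2), the covariance matrix of the first term of $t_S$ has squared Frobenius norm at most

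$$
C\sum_i\pi_i^2s_i^4+Cd^4\sum_iw_i^4\le Cd^2/n.
$$

Thus $\|\operatorname{Cov}(t_S)\|_F\le Cd/\sqrt n$, and each term of (A.7) is at most $C/n$. □

### A.3. A multiscale lower bound

With $\operatorname{sgn}(0):=0$, let

$$
\beta(x,y):=|x+y|^p-|x|^p-p|x|^{p-1}\operatorname{sgn}(x)\,y\ \ge0.
$$

This function is even and homogeneous of degree $p$.

Fix $K_2\ge1$. A *configuration* in $\mathbb R^m$ with shift $b\in\mathbb R^m$ is a family $y_j=\xi_j+s_jb$, $j\in J$, with weights $\tau_j$. Here the $\xi_j$ are independent standard Gaussian vectors, and $s_j,\tau_j\in[1/K_2,K_2]$ are deterministic. Define

$$
\Lambda(z,v):=Z_{m-1}^{-1}\big\langle\beta\big(\det(y_S,z),\det(y_S,v)\big)\big\rangle,
$$

where $S$ is an $(m-1)$-subset of $J$ drawn with probability proportional to $\prod_{j\in S}\tau_j$. For an integer $N$ and $z\neq0$, put

$$
R:=\|z\|+\|v\|,\qquad\alpha:=\frac{\operatorname{dist}(v,\mathbb Rz)}R,\qquad\theta_t(z,v):=R^p\Big(\alpha^2-\frac tN\Big)_+.
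$$

**Lemma A.2.** *There exist positive $m_1,\varepsilon_0,c_*$, depending only on $p,K_2$, with the following property. Let $m_0\ge m_1$ be a power of two and let $N\ge m_0/\varepsilon_0$. For any configuration in $\mathbb R^{m_0}$ with $|J|\ge N+m_0$ and $\|b\|\le\varepsilon_0$, with probability at least $1-\exp(-(N/m_0)^{1/3})$,*

$$
\Lambda(z,v)\ge c_*\theta_2(z,v)\qquad\text{for all }z\ne0\text{ and all }v.
$$

*Proof.* We take $m_1$ to be a power of two. For powers of two $m\in[m_1,m_0]$, put

$$
b_m:=\varepsilon_0(m/m_0)^{1/4},\qquad\delta_m:=\big(m^{-1/2}+(m/N)^{1/4}+b_m\big)^{1/3}.
$$

The sum of the $\delta_m$ is arbitrarily small if $m_1$ is large and $\varepsilon_0$ is small. We prove the following by induction.

$(\mathcal H_m)$ For every configuration in $\mathbb R^m$ with $|J|\ge N+m$ and $\|b\|\le b_m$, the inequality $\Lambda\ge a_m\theta_{t_m}$ holds everywhere, with probability at least $1-\exp(-(N/m)^{1/3})$.

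Here $t_{m_1}=1$, the constant $a_{m_1}>0$ depends only on $p,K_2,m_1$, and

$$
a_m=(1-C\delta_m)a_{m/2},\qquad t_m=(1+C\delta_m)t_{m/2},
$$

with $C$ depending only on $p,K_2$. The lemma follows once $m_1$, and then $\varepsilon_0$, are chosen so that $C\sum\delta_m\le1/2$.

*The case $m=m_1$.* In this part of the proof, constants may depend on $m_1$. We may assume that $R=1$ and $\alpha\ge N^{-1/2}$. Write $z=\|z\|o_1$ and $v=v_1o_1+\alpha o_2$, with $o_1,o_2$ orthonormal. Define the cofactor vector $x=x_S$ by $\det(y_S,\cdot)=x'(\cdot)$.

If $p=1$, then $\beta(x'z,x'v)\ge\alpha/2$ on the region

$$
\{\|x\|\le2,\ \ 1/2\le x'o_2\le1,\ \ -\alpha/4\le x'o_1<0\},
$$

because $x'z<0$ and $x'(z+v)\ge\alpha/4$ there. If $p>1$, Taylor's formula gives $\beta(x,y)\ge cy^2(|x|+|y|)^{p-2}$ for real $x,y$. Hence $\beta(x'z,x'v)\ge c\alpha^2$ on the region

$$
\{\|x\|\le2,\ \ 1/2\le x'o_2\le1,\ \ 1/2\le\pm x'o_1\le1\},
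$$

where the sign is that of $v_1$. Put $\alpha':=\alpha$ in the first case and $\alpha':=1$ in the second.

Shrink these regions by a fixed factor and discretize $(\alpha,o_1,o_2)$ at mesh $cN^{-1/2}$. This produces at most $CN^C$ deterministic sets such that each region contains one of them with Lebesgue measure at least $c\alpha'$.

The density of $y_S$ is at least $c$ times that of independent $\mathcal N(0,I/2)$ vectors. The cofactor vector of the latter has a positive continuous density away from the origin. So $x_S$ falls in each of our sets with probability at least $c\alpha'$.

The proportion of subsets $S$ for which this happens is an average, over permutations of $J$, of means of $\lfloor|J|/(m_1-1)\rfloor$ independent indicators (Hoeffding (1963)). By Jensen's inequality and the Chernoff bound, it is less than $c\alpha'/2$ with probability at most $e^{-c\sqrt N}$. The law of $S$ dominates a constant multiple of the uniform law. A union bound therefore gives $\Lambda\ge c\alpha^2$ for all such $(z,v)$, outside an event of probability $CN^Ce^{-c\sqrt N}$. This proves $(\mathcal H_{m_1})$ if $\varepsilon_0$ is small.

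*From $m/2$ to $m$.* Write $\delta=\delta_m$. Let $T$ be a uniformly chosen $(m/2)$-subset of $S$, and put $\Gamma_T:=\Gamma_{y_T}$. Given $T$, the law of $S\setminus T$ is again proportional to the product of the weights. Given $y_T$, the vectors $\Gamma_Ty_j$, $j\notin T$, form a configuration in dimension $m/2$ with shift $\Gamma_Tb$. Call its functional $\Lambda_T$. Factoring the determinants gives

$$
\Lambda(z,v)=\big\langle W(y_T)\,\Lambda_T(\zeta\Gamma_Tz,\zeta\Gamma_Tv)\big\rangle,\tag{A.8}
$$

where $W:=\operatorname{vol}^p\cdot Z_{m/2}/Z_m$ and $\zeta^p:=\kappa_m(p)/\kappa_{m/2}(p)$. By (G1), $\zeta^2=2+O(1/m)$, ${\rm E}[W(\xi_T)]=1$ and ${\rm E}[W^2(\xi_T)]\le C$.

By (A.2), each index belongs to $T$ with probability at most $Cm/N$. The Cauchy–Schwarz inequality then shows that

$$
\phi\text{ is }1\text{-Lipschitz}\ \Longrightarrow\ \xi\mapsto\langle\phi(y_T)\rangle\text{ is }C\sqrt{m/N}\text{-Lipschitz},\tag{A.9}
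$$

both for the Frobenius norm.

For an $m\times(m/2)$ matrix $Y$ and an $m\times3$ matrix $O$ with orthonormal columns, define

$$
\omega(Y):=\min\{1,(8\sigma_{\min}(Y)/\sqrt m-1)_+\},\qquad\tilde W:=\omega\min(W,1/\delta),
$$

$$
\phi_O(Y):=1-\omega(Y)+\omega(Y)\|2O'\Gamma_YO-I_3\|.
$$

Where $\omega>0$, the derivative of $Y\mapsto\Gamma_Y$ has norm at most $C/\sqrt m$, and $\|\nabla W\|_F=pW\|Y^+\|_F\le CW$. Hence $\phi_O$ is $C/\sqrt m$-Lipschitz and $\tilde W$ is $C/\delta$-Lipschitz. Also, $\phi_O$ is $4$-Lipschitz in $O$.

By (G3), $\omega(\xi_T)=1$ outside an event of probability $e^{-cm}$. The projection $\Gamma_{\xi_T}$ is uniformly distributed with rank $m/2$, so ${\rm E}[\phi_O(\xi_T)]\le C/\sqrt m$. The shift $y_T-\xi_T=bs_T'$ has norm at most $Cb_m\sqrt m$. When $\omega(\xi_T)=1$, it follows that $\omega(y_T)\ge1-Cb_m$ and that

$$
\operatorname{vol}(y_T)\ge\operatorname{vol}(\xi_T)\,|1+s_T'\xi_T^+b|\ge(1-Cb_m)\operatorname{vol}(\xi_T).
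$$

Consequently, ${\rm E}[\phi_O(y_T)]\le C\delta^3$ and ${\rm E}[\tilde W(y_T)]\ge1-C\delta$. Now consider three events.

1. We have $\sup_O\langle\phi_O(y_T)\rangle\le C\delta^3$. Apply (A.9) and (G2), with deviation $(m/N)^{1/4}$, on a net of matrices $O$ of that mesh. The net has at most $\exp(Cm\log(N/m))$ points, so the failure probability is at most $e^{-c\sqrt{mN}}$.

2. We have $\langle\tilde W(y_T)\rangle\ge1-C\delta$. By (A.9) and (G2), the failure probability is at most $\exp(-c\delta^4N/m)\le\exp(-c(N/m)^{2/3})$.

3. The sets $T$ for which $\|\Gamma_Tb\|\le b_{m/2}$, but the inequality in $(\mathcal H_{m/2})$ fails for $\Lambda_T$, have total mass at most $\delta^2$. By Markov's inequality, the failure probability is at most $(N/m)^{1/6}\exp(-(2N/m)^{1/3})$.

For small $\varepsilon_0$, these three probabilities add up to at most $\exp(-(N/m)^{1/3})$.

Suppose that all three events occur. Given $z,v$, choose $O$ whose span contains $z,v,b$. The first event shows that $\phi_O(y_T)\le\delta$, except for sets $T$ of total mass $C\delta^2$. When $\phi_O(y_T)\le\delta$, the map $\zeta\Gamma_T$ changes lengths in the span of $O$ by a factor within $1\pm C\delta$. This implies $\|\Gamma_Tb\|\le b_{m/2}$ and

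$$
\theta_t(\zeta\Gamma_Tz,\zeta\Gamma_Tv)\ge(1-C\delta)\,\theta_{(1+C\delta)t}(z,v).
$$

Discard also the sets in the third event. Since $\tilde W\le1/\delta$, the remaining sets carry $\tilde W$-mass at least $1-C\delta$. As $W\ge\tilde W$ and $\Lambda_T\ge0$, (A.8) yields $(\mathcal H_m)$. □

### A.4. Proof of Proposition 3.2

Put $\mathcal L:=C_1L$ and $\varepsilon:=\mathcal L^{-\eta'}$. We will choose $\eta'\le\min(\eta,1/2)$ small, then $C_1$ large, and then $d_0$ large. In particular, $\varepsilon$ may be taken smaller than any given constant. Let $m_0$ be the power of two in $(\varepsilon d/2,\varepsilon d]$, and put $k:=m_0-1$. By (3.1), $\max_i\tau_i\le\sqrt{Kn}$, so $L\le C\sqrt d$. Hence $m_0\ge\sqrt d$ for large $d$.

By (A.3), (N1) and Chebyshev's inequality, the event $|S\cap M|\ge c_1d$ has $\nu$-probability at least $1/2$. Condition on this event and delete $j\le k$ uniformly chosen elements of $S\cap M$. Call the resulting law $\nu_j$. On its support,

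$$
\nu_j(S)\propto e_j(M\setminus S)\binom{|S\cap M|+j}{j}^{-1}\prod_{i\in S}\tau_i,
$$

with a normalizing constant that does not depend on $j$. Let $|S|=d-k$ and $i\notin S$. Considering $i\in M$ and $i\notin M$ separately, and then using (A.1)–(A.2), we obtain

$$
\nu_{k-1}(S\cup\{i\})\le\tau_i\,\frac dk\,\frac{e_{k-1}(M\setminus S)}{e_k(M\setminus S)}\,\nu_k(S)\le\frac{Cd\tau_i}n\,\nu_k(S).\tag{A.10}
$$

*Step 1: the first $d-k$ vertices.* Put $x_i:=g_i-s_i\tilde\mu$ and $\Gamma_S:=\Gamma_{x_S}$. We show that, with probability tending to one as $d\to\infty$,

$$
\Phi(v):=\langle\|\Gamma_Sv\|^2\rangle_{\nu_k}\ge\frac{c_2\varepsilon^2}L\|v\|^2\qquad\text{for all }v,\tag{A.11}
$$

where $c_2$ depends only on $p,\gamma,K$.

By (G3), (A.1) and (A.3), with probability tending to one,

$$
\|\tilde\mu\|\le C,\qquad\Big\|\sum_i\pi_ix_ix_i'\Big\|\le Cd,\qquad\Big\|\sum_i\tau_ix_ix_i'\Big\|\le CnL.\tag{A.12}
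$$

For $u\in\mathbb R^S$, we have $\|Q_Su\|^2=\|u-(s_S'u)w_S\|^2+(s_S'u)^2\|w_{S^c}\|^2$. Since $\|w_{S^c}\|\ge c\|w\|$, this gives $\sigma_{\min}(Q_S)\ge c$. Recall that $x_S=gQ_S$. For $|S|=d-k+1$ and $i\in S$, the variable $\|\Gamma_{S\setminus\{i\}}x_i\|^2$ is therefore a $\chi_k^2$ variable multiplied by a factor of at least $c$. The probability that it is smaller than $ck$ for some $i\in S$ is at most $de^{-ck}$. So, with probability tending to one, the sets $S$ for which this happens have $\nu_{k-1}$-mass at most $1/4$.

For the other sets, we use the dual basis identity

$$
I_d-\Gamma_S=\sum_{i\in S}\frac{x_ix_i'\Gamma_{S\setminus\{i\}}}{\|\Gamma_{S\setminus\{i\}}x_i\|^2}.
$$

Let $\|v\|=1$. Deleting an index increases $\|\Gamma_Sv\|$, so $\langle\|\Gamma_Sv\|^2\rangle_{\nu_{k-1}}\le\Phi(v)$. Inclusion probabilities under $\nu_{k-1}$ are at most $2\pi_i$. The Cauchy–Schwarz inequality, followed by (A.10) and (A.12), yields

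$$
\begin{aligned}
\frac34&\le\Phi(v)+\frac Ck\Big(\sum_i\pi_i(x_i'v)^2\Big)^{1/2}\Big\langle\sum_{i\in S}(x_i'\Gamma_{S\setminus\{i\}}v)^2\Big\rangle_{\nu_{k-1}}^{1/2}\\
&\le\Phi(v)+\frac{C\sqrt d}k\Big(\frac dn\Big\langle\sum_i\tau_i(x_i'\Gamma_Sv)^2\Big\rangle_{\nu_k}\Big)^{1/2}\le\Phi(v)+\frac C\varepsilon\sqrt{L\Phi(v)}.
\end{aligned}
$$

This proves (A.11).

*Step 2: the last $k$ vertices.* Work in $\mathbb R^{1+d}$ with $\bar g_i:=(s_i,g_i)$, $z:=(1,\tilde\mu)$ and $\bar v:=(0,v)$. Then

$$
D(v)=Z_d^{-1}\big\langle\beta\big(\det(\bar g_S,z),\det(\bar g_S,\bar v)\big)\big\rangle_\nu .
$$

Fix $S$ in the support of $\nu_k$. Put $a:=g_S(g_S'g_S)^{-1}s_S$ and

$$
\Psi(x_0,x):=\big((x_0-a'x)/\|a\|,\ \Gamma_{g_S}x\big)\in\mathbb R\times\mathbb R^k=\mathbb R^{m_0}.
$$

The kernel of $\Psi$ is the span of $\bar g_S$, and its nonzero singular values lie in $[1,(1+\|a\|^{-2})^{1/2}]$. For any matrix $Y$ with $m_0$ columns, $\det(\bar g_S,Y)=\pm\operatorname{vol}(g_S)\|a\|\det(\Psi Y)$, with a sign that does not depend on $Y$.

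Given $g_S$, the vectors $\Psi\bar g_j$, $j\in M\setminus S$, form a configuration whose shift has norm $1/\|a\|$. Call its functional $\Lambda_S$. Given $S$, the deleted set has law proportional to the product of its weights. Since $\beta\ge0$, we obtain

$$
D(v)\ge\tfrac12\big\langle W_S\|a\|^p\Lambda_S(\Psi z,\Psi\bar v)\big\rangle_{\nu_k},\qquad W_S:=\operatorname{vol}^p(g_S)Z_k/Z_d.\tag{A.13}
$$

Take $N:=\lfloor(1-\gamma)n/4\rfloor$. Call $S$ *regular* if the following hold:

(a) $\|a\|\ge\max(1,1/\varepsilon_0)$ and $|1-a'\tilde\mu|\ge c$;

(b) $W_S\ge\mathcal L^{-\eta}$;

(c) $\Lambda_S\ge c_*\theta_2$ everywhere.

The variable $\|a\|^2$ is distributed as $B_S/\chi^2_{m_0}$, and $cd\le B_S\le Kn$. Thus $c/\varepsilon\le\|a\|^2\le Cn/m_0$ outside an event of probability $2e^{-cm_0}$. Given such a $g_S$, the variable $1-a'\tilde\mu$ is normal with mean $A_S\ge c$ and variance $\|a\|^2\|w_{S^c}\|^2\le C/m_0$. So (a) fails with probability at most $Ce^{-c\sqrt d}$.

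By (G1), ${\rm E}[W_S^{-2/\eta}]\le(C/\varepsilon)^{C_\eta}$, where $C_\eta$ depends only on $p$ and $\eta$. So (b) fails with probability at most $\mathcal L^{-2}(C/\varepsilon)^{C_\eta}$. When $\|a\|\ge1/\varepsilon_0$, Lemma A.2 shows that (c) fails with conditional probability at most $\exp(-c\varepsilon^{-1/3})$.

Choose $\eta'$ so that $\eta'(C_\eta+2)\le1/2$. Taking $C_1$ and then $d_0$ large makes the sum of these three probabilities smaller than $\delta c_2\varepsilon^2/(4L)$. By Markov's inequality, with probability at least $1-\delta/2$, the irregular sets have $\nu_k$-mass at most $c_2\varepsilon^2/(2L)$. The regular sets then contribute at least half of the lower bound in (A.11).

Let $S$ be regular and $\|v\|\le1$. By (A.12) and (a), $R:=\|\Psi z\|+\|\Psi\bar v\|$ satisfies $R\le C$ and $\|a\|R\ge c$. Hence $\|a\|^pR^{p-2}\ge c$, whether $p\le2$ or $p>2$.

The map $(x_0,x)\mapsto x-x_0\tilde\mu$ has bounded norm, and it sends $z$ to $0$, $\bar g_i$ to $x_i$ and $\bar v$ to $v$. Therefore

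$$
\operatorname{dist}(\Psi\bar v,\mathbb R\Psi z)\ge\operatorname{dist}\big(\bar v,\operatorname{span}(\bar g_S,z)\big)\ge c\|\Gamma_Sv\|.
$$

Since (c) holds everywhere, it applies to the data-dependent pair $(\Psi z,\Psi\bar v)$. Inserting these bounds in (A.13) gives

$$
D(v)\ge c\,\mathcal L^{-\eta}\frac{\varepsilon^2}L\|v\|^2-\frac Cn\ge c\,\mathcal L^{-1-3\eta}\|v\|^2-\frac Cn.
$$

Replacing $\eta$ by $\eta/3$ completes the proof. □

### A.5. Proofs of Theorems 2.1 and 2.2

It suffices to consider small $\eta$. By (M) and (2.2), with probability tending to one, (3.1) holds with $\ell$ in place of $d$ for a fixed $K$, and $L^{1+\eta}/\sqrt n$ is smaller than any given constant. We condition on such scales.

*Proof of Theorem 2.1.* By affine equivariance, take $\mu=0$ and $\Sigma=I_d$. With probability at least $1-2\delta$, the conclusion of Proposition 3.2 holds and, by Proposition 3.1, $\|\nabla H(\tilde\mu)\|\le C/\sqrt{\delta n}$. For $\|v\|=\rho\le1$, we then have

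$$
H(\tilde\mu+v)-H(\tilde\mu)\ge\frac{c_0\rho^2}{L^{1+\eta}}-\frac{C_0}n-\frac{C\rho}{\sqrt{\delta n}}.\tag{A.14}
$$

This is positive for $\rho=C_2L^{1+\eta}/\sqrt n$ with $C_2$ large enough. By convexity, every minimizer lies within distance $\rho$ of $\tilde\mu$. □

For Theorem 2.2, we write the objective function as a mixture of full-dimensional ones. Let $\Xi$ be an auxiliary standard Gaussian $d\times\ell$ matrix. The Gaussian form of Kubota's formula states that ${\rm E}|\det(\Xi'Y)|^p=Z_\ell\operatorname{vol}^p(Y)$ for any $d\times\ell$ matrix $Y$; it follows from rotation invariance.

Let $U$ be an orthonormal basis of the column space of $\Sigma^{1/2}\Xi$. Let $\mathfrak m$ be its law after tilting by $\operatorname{vol}^p(\Sigma^{1/2}\Xi)$. At the point $\mu+\Sigma^{1/2}u$, the objective function in (1.1) is proportional to

$$
F(u):=\int H_U(U'u)\,d\mathfrak m(U),
$$

where $H_U$ is the function $H$ built from the $\ell$-variate standard Gaussian vectors $U'g_i$. The oracle for $H_U$ is $U'\tilde u$, with the same $\tilde u:=gw$ for every $U$. Put $|v|_*^2:=v'\Sigma\Sigma_*^{-1}v$, so that $|v|_*=\|\Sigma^{1/2}v\|_{\Sigma_*}$.

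Comparisons between sketched projections and ridge matrices are familiar in randomized linear algebra; see Dereziński and Rebrova (2024). We need the following version for the tilted law.

**Lemma A.3.** *For large $\ell$ and every $v$, $\mathfrak m[\|U'v\|\ge c_3|v|_*]\ge1/2$, where $c_3>0$ is an absolute constant. If $\lambda_{q+1}\le K_0\lambda_d$, then also $\int\|U'v\|^2d\mathfrak m\le C|v|_*^2$, with $C$ depending only on $p,K_0$.*

*Proof.* By the Cauchy–Binet formula, $\operatorname{vol}^2(\Sigma^{1/2}\Xi)$ is proportional to a convex combination of squared determinants of standard Gaussian $\ell\times\ell$ matrices. Let $Y$ be one such matrix. Jensen's inequality and (G1) bound the second moment of the tilting density by

$$
{\rm E}|\det Y|^{2p}\exp(-2p\,{\rm E}\log|\det Y|)\le C\ell^C.
$$

Thus events of probability $Ce^{-c\ell}$ remain exponentially unlikely after tilting.

Take $\Sigma$ diagonal. Split $\Sigma$, $\Xi$ and $x:=\Sigma^{1/2}v$ into the first $q$ coordinates and the rest, indicated by subscripts 1 and 2. Let $u_2$ be the projection of $\Xi_2'x_2$ onto $\ker\Xi_1$. Outside an event of probability $Ce^{-c\ell}$,

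$$
\|\Xi_1^+\|\le\frac C{\sqrt\ell},\qquad\|\Sigma_2^{1/2}\Xi_2\|\le C\sqrt{\ell\lambda_*},\qquad c\sqrt\ell\|x_2\|\le\|u_2\|\le\|\Xi_2'x_2\|\le C\sqrt\ell\|x_2\|.
$$

We have $\|U'v\|=\sup_u|x'\Xi u|/\|\Sigma^{1/2}\Xi u\|$. The choice $u=u_2$ gives $\|U'v\|\ge c\|x_2\|/\sqrt{\lambda_*}$.

Next, let $\varrho^2:=x_1'(\Sigma_1+\lambda_*I)^{-1}x_1$ and choose $u=\Xi_1^+(\Sigma_1+\lambda_*I)^{-1}x_1$. Then $\|u\|\le C\varrho/\sqrt{\ell\lambda_*}$, $\|\Sigma^{1/2}\Xi u\|\le C\varrho$ and $x_1'\Xi_1u=\varrho^2$. This gives $\|U'v\|\ge c\varrho-C\|x_2\|/\sqrt{\lambda_*}$. Since $|v|_*^2\le\varrho^2+\|x_2\|^2/\lambda_*$, the two bounds together prove the first claim.

For the second claim, note that $\lambda_*\le2K_0\lambda_dd/\ell$. Split $v=v_++v_-$ according to whether $\lambda_j\ge\lambda_*$ or not. Then $\|U'v_+\|^2\le\|v_+\|^2\le2|v|_*^2$. With $x_-:=\Sigma^{1/2}v_-$, we have $\|x_-\|^2\le2\lambda_*|v|_*^2$, and so

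$$
\|U'v_-\|^2=x_-'\Xi(\Xi'\Sigma\Xi)^{-1}\Xi'x_-\le\frac{\|(I_d-\Gamma_\Xi)x_-\|^2}{\lambda_d}\le CV|v|_*^2.
$$

Before tilting, $V$ is $d/\ell$ times a Beta$(\ell/2,(d-\ell)/2)$ variable, and $V=1$ if $d=\ell$. It has a bounded fourth moment and exceeds a constant with probability at most $Ce^{-c\ell}$. By Hölder's inequality, its tilted mean is bounded. □

*Proof of Theorem 2.2.* (i) Let $D_U$ and $G_U$ be the remainder and the gradient of $H_U$ at $U'\tilde u$. Call $U$ *good* if the conclusion of Proposition 3.2 holds for $H_U$. By Fubini's theorem and Markov's inequality, with probability at least $1-5\delta$, the good $U$ have $\mathfrak m$-mass at least $3/4$ and $\int\|G_U\|^2d\mathfrak m\le C/(\delta n)$.

Let $|v|_*=\rho\le1/c_3$. By Lemma A.3, the good $U$ with $\|U'v\|\ge c_3\rho$ have mass at least $1/4$. Each $D_U$ is nonnegative and nondecreasing along rays. Using the second part of Lemma A.3 for the linear term, we get

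$$
F(\tilde u+v)-F(\tilde u)\ge\frac14\Big(\frac{c_0c_3^2\rho^2}{L^{1+\eta}}-\frac{C_0}n\Big)-\frac{C\rho}{\sqrt{\delta n}}.
$$

We conclude as after (A.14).

(ii) Now $L$ is bounded. Put $\mathcal E_U:=H_U(U'\tilde u)-\min H_U$, whose law does not depend on $U$. By convexity, $\mathcal E_U$ is at most $\|G_U\|$ times the distance from $U'\tilde u$ to a minimizer. The proof of Theorem 2.1 therefore gives $\mathcal E_U=O_{\rm P}(1/n)$. Also, $0\le\mathcal E_U\le H_U(U'\tilde u)$, which has a bounded second moment by Proposition 3.1. Hence ${\rm E}[\mathcal E_U]\to0$, and $\int\mathcal E_U\,d\mathfrak m\to_{\rm P}0$.

Fix $\rho\in(0,1/c_3]$. With probability at least $1-8\delta$, the $U$ for which $H_U$ satisfies (A.14) have mass at least $3/4$. For such $U$ and large $n$, convexity gives

$$
H_U(U'\tilde u+U'v)-H_U(U'\tilde u)\ge c_4\rho^2\qquad\text{whenever }\|U'v\|\ge c_3\rho,
$$

with $c_4>0$ independent of $n$. For every $U$, this difference is at least $-\mathcal E_U$. By the first part of Lemma A.3, uniformly over $|v|_*=\rho$,

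$$
F(\tilde u+v)-F(\tilde u)\ge\frac{c_4\rho^2}4-\int\mathcal E_U\,d\mathfrak m.
$$

Since $\rho$ and $\delta$ are arbitrary, convexity yields $\|\hat\mu_n^{p,\ell}-\tilde\mu_n^p\|_{\Sigma_*}=o_{\rm P}(1)$. This is the claim, because $\ell\asymp n$. □

### A.6. Proofs of Corollary 2.1 and Proposition 2.1

*Proof of Corollary 2.1.* Under the assumptions of Theorem 2.2(i), $\Sigma_*\preceq C(d/\ell)\Sigma$. In both cases, (2.2) therefore gives $\|\hat\mu_n^{p,\ell}-\tilde\mu_n^p\|_\Sigma=o_{\rm P}(\sqrt{d/n})$. With (2.1), this proves the first claim.

Since $\kappa_d(p)=(d+p-2)\kappa_d(p-2)$, the linear term of the stated expansion equals

$$
\frac{\Sigma^{1/2}}{n{\rm E}[r_1^{p-2}]}\sum_ir_i^{p-1}\tilde g_i,\qquad\tilde g_i:=\frac{d\|g_i\|^{p-2}}{\kappa_d(p)}\,g_i.
$$

The vectors $\tilde g_i-g_i$ are independent and centred, and ${\rm E}\|\tilde g_i-g_i\|^2=d^2\kappa_d(2p-2)/\kappa_d(p)^2-d=O(1)$ by (G1). Replacing $\tilde g_i$ by $g_i$ thus costs $O_{\rm P}(n^{-1/2})$ in $\|\cdot\|_\Sigma$. By the law of large numbers, what remains is a scalar $1+o_{\rm P}(1)$ times $\tilde\mu_n^p-\mu$. This proves the expansion.

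If $\ell=d$ or $\Sigma$ is proportional to $I_d$, equivariance shows that $\Sigma^{-1/2}(\hat\mu_n^{p,\ell}-\tilde\mu_n^p)$ is spherically symmetric. Its component along any deterministic unit vector is therefore $o_{\rm P}(n^{-1/2})$. The last claim then follows from the conditional normality of the oracle. □

*Proof of Proposition 2.1.* Take $\mu=0$ and $\Sigma=I_d$, and let $X$ be the $d\times n$ data matrix. Up to sign, there is almost surely a unique unit vector $v$ with $Xv=0$ and $\sum_iv_i=0$. Its entries are nonzero.

Write a candidate location as $Xu$ with $\sum_iu_i=1$. By Cramer's rule, the objective function is proportional to

$$
\sum_{i<j}|u_iv_j-u_jv_i|\ \ge\sum_{i,j:\ v_i>0>v_j}(u_i|v_j|+u_jv_i)=\frac{\|v\|_1}2.
$$

Equality holds for $u^*:=(|v_i|/\|v\|_1)_i$. Conversely, equality forces $u_i/v_i$ to be constant on each sign class, so that $u\in u^*+\mathbb Rv$. The Oja median is therefore $Xu^*$, which is the Radon point of the sample.

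Write $Xu^*=\bar X+X^0u^*$, where the centred data matrix $X^0$ is independent of the sample mean $\bar X$. The vector $v$ is uniform on the unit sphere of $\mathbf 1^\perp$, and is independent of $X^0X^{0\prime}$, which is Wishart with $d+1$ degrees of freedom. By rotation invariance, given $v$,

$$
\|X^0u^*\|^2\sim\big(\|u^*\|^2-1/n-(v'u^*)^2\big)\chi^2_{d+1}.
$$

The law of large numbers gives $n\|u^*\|^2\to_{\rm P}\pi/2$ and $n(v'u^*)^2\to_{\rm P}0$. Finally, $(n/d)\|\bar X\|^2\to_{\rm P}1$ and $\bar X'X^0u^*=O_{\rm P}(n^{-1/2})$. The limit is thus $1+(\pi/2-1)=\pi/2$. □
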